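# The Metric Halfspace Median of Generic Matrix Fisher Rotations Does Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric halfspace median of Dai and Lopez-Pintado is consistent on the rotation group SO(3) when the population has a unique deepest point. We show that both the hypothesis and the conclusion fail in the standard model for random rotations. For every matrix Fisher distribution whose parameter has distinct singular values, the deepest points fill a geodesic arc of positive length centered at the mode. Almost surely, the limit points of the sample median are exactly the points of this arc, however ties are broken. The same holds for the approximations that use the observations as anchors. For the exact median, the results extend to Bingham and angular central Gaussian distributions with distinct eigenvalues on real projective spaces of dimension $m\ge3$, where the deepest set has dimension $m-2$. In the angular Gaussian case we find this set in closed form. Non-convergence persists under all sufficiently small $C^2$ perturbations of these densities.

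## 1 Introduction

### 1.1 Background

Dai and Lopez-Pintado (2021) carried the halfspace depth of Tukey (1975) to metric spaces by taking a halfspace to be the set of points at least as close to one anchor as to another. They proposed the deepest point as a robust location estimator, with rotation data among the intended applications. Their Theorem 1(c) identifies the deepest point when there is a unique center of halfspace symmetry. Their Proposition 4 proves consistency, under regularity conditions, when the deepest point is unique.

One would like to replace these assumptions by familiar conditions on the distribution. In Euclidean space, central symmetry and a positive density suffice. The simulations of Dai and Lopez-Pintado (2021, Table 2, Case 1) hint that rotations are different. On SO(3), the errors of the depth median at $n=50,100,200$ are $0.128$, $0.091$ and $0.083$, while those of the Fréchet mean are $0.107$, $0.076$ and $0.052$.

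The closest earlier work is by Louvet and Paindaveine (2026). They give two-point distributions on the projective plane and the flat torus whose midpoint has depth zero while both atoms are deepest. They then develop a variant, going back to Carrizosa (1996), in which one anchor is the evaluation point. Two-point distributions have non-unique medians even on the real line, so these examples leave open what happens in smooth unimodal models. On spheres, the angular halfspace depth is known to have a flat region, but at its minimum level (Liu and Singh, 1992; Nagy and Laketa, 2024).

### 1.2 Our Contributions

We show that smoothness, positivity, unimodality, symmetry and high concentration, taken together, do not give consistency. For a class of distributions on projective spaces of dimension $m\ge3$, including generic matrix Fisher distributions on SO(3), the deepest points form a convex body of dimension $m-2$ (Theorem 1).

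Non-uniqueness alone does not imply inconsistency, since the sample might still select the center of the deepest set. The question is not settled at order $n^{-1/2}$, because all deepest points share one minimizing halfspace. We work at order $n^{-2/3}$ and show that the entire sample deepest set falls near any prescribed population deepest point with probability bounded away from zero (Theorem 2). On SO(3) this includes the approximation algorithms of Dai and Lopez-Pintado (2021), and it gives an exact criterion for consistency within our class (Corollary 1). Inconsistency also holds on an open set of densities (Theorem 3). The proofs are in the appendices.

## 2 Metric Halfspace Depth for Rotations and Axes

### 2.1 Definitions

Let $\mathcal M=\mathbb{RP}^m$, $m\ge3$, be the space of lines $[y]$ in $\mathbb R^{m+1}$, with $d([x],[y])=\arccos|\langle x,y\rangle|$ for unit vectors $x,y$. We often identify a line with a unit vector spanning it. Unit quaternions identify $\mathbb{RP}^3$ with SO(3), and the angle between two rotations is $2d$.

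The halfspace anchored at $x_1\ne x_2$ is $\{y:d(y,x_1)\le d(y,x_2)\}$. Normalizing $x_1+x_2$ and $x_1-x_2$ shows that the halfspaces are exactly the right-angled double wedges
$$H(u,v)=\{[y]:\langle y,u\rangle\langle y,v\rangle\ge0\},\qquad (u,v)\text{ orthonormal}.$$
A halfspace determines its pair up to interchange and a common change of sign.

For $X\sim P$, the metric halfspace depth and the deepest set are
$$D(x)=\inf_{H\ni x}P(H),\qquad S=\operatorname*{arg\,max}_{x\in\mathcal M}D(x).$$
A halfspace attaining the infimum is *minimizing at* $x$.

Let $P_n$ be the empirical distribution of i.i.d. observations $X_1,\dots,X_n$, and let $D_n$ be its depth. For $\mathcal A\subset\mathcal M$, let $\tilde D_n(x;\mathcal A)$ be the least $P_n$-mass of a halfspace that contains $x$ and has both anchors in $\mathcal A$. A *sample median* is any maximizer of $\tilde D_n(\cdot\,;\mathcal A)$ over a candidate set $\mathcal Y$, where either

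- $\mathcal A=\mathcal Y=\mathcal M$, which gives the exact median; or
- $m=3$, and $\mathcal A$ and $\mathcal Y$ are arbitrary sets containing the observations.

The second case covers the in-sample and out-of-sample approximations of Dai and Lopez-Pintado (2021, Section 4), with or without additional anchors. We write $\hat S_n$ for the set of all sample medians arising from all these choices.

### 2.2 Examples: Common Models

We consider the following model.

**(M)** $P$ has density $f([y])=h(y^\top Ay)$, $|y|=1$. Here $A$ is symmetric with eigenvalues $a_0>a_1\ge\dots\ge a_m$, and $h$ is a positive $C^2$ function with $h'>0$ on $[a_m,a_0]$.

We use coordinates $y_0,\dots,y_m$ in a corresponding orthonormal eigenbasis $e_0,\dots,e_m$. The density has the unique mode $\theta=[e_0]$ and is invariant under the geodesic reflection about $\theta$.

**Example 1 (Bingham).** The choice $h(t)\propto e^t$ gives the distribution of Bingham (1974).

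**Example 2 (Matrix Fisher).** The density on SO(3) proportional to $\exp\operatorname{tr}(B^\top R)$ is a Bingham density in quaternions (Prentice, 1986). Write $B=U\operatorname{diag}(s_1,s_2,s_3)V^\top$ with $U,V\in\mathrm{SO}(3)$ and $s_1\ge s_2\ge|s_3|$. The consecutive eigenvalue gaps of $A$ are $2(s_2+s_3)$, $2(s_1-s_2)$ and $2(s_2-s_3)$. Thus $A$ has distinct eigenvalues whenever $B$ has distinct singular values.

**Example 3 (Angular central Gaussian).** Let $X=[Z]$ with $Z\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_0>\dots>\lambda_m>0$ (Tyler, 1987). Then (M) holds with $A=-\Sigma^{-1}$ and $h(t)\propto(-t)^{-(m+1)/2}$.

## 3 Theoretical Properties

### 3.1 The Deepest Set

Put
$$H_0=\{[y]:|y_m|\ge|y_1|\},\qquad \alpha=P(H_0).$$

**Theorem 1.** *Suppose that (M) holds with distinct eigenvalues. Then $\max D=D(\theta)=\alpha<1/2$, and*
$$S=\{[e_0+w]:w\in K\},$$
*where $K=-K$ is a compact convex neighborhood of the origin in $\operatorname{span}(e_2,\dots,e_{m-1})$.*

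On SO(3), the deepest set is therefore an arc with midpoint $\theta$. It consists of rotations of $\theta$ about the principal axis of intermediate dispersion.

The plateau arises because a double wedge has an edge. The halfspace $H_0$ is a saddle point of $H\mapsto P(H)$, and $\theta$ lies on its edge $\{y_1=y_m=0\}$. All halfspaces of smaller mass miss a whole piece of this edge.

**Proposition 1.** *In Example 3, $\alpha=(2/\pi)\arctan\sqrt{\lambda_m/\lambda_1}$, and $K$ is the ellipsoid*
$$\sum_{j=2}^{m-1}\frac{\lambda_jw_j^2}{(\lambda_1-\lambda_j)(\lambda_j-\lambda_m)}\le\frac{\lambda_0}{(\lambda_0-\lambda_1)(\lambda_0-\lambda_m)}.$$

For $\Sigma=\operatorname{diag}(1,0.2^2,0.1^2,0.05^2)$, every rotation of the mode about the intermediate axis through up to $17.4^\circ$, in either direction, is deepest.

Deepest points can even be outlying. Take $\Sigma=\operatorname{diag}(1,\epsilon^2,\epsilon^4,\epsilon^6)$ with $\epsilon\to0$. The endpoints of $S$ have $|y_2/y_0|\sim\epsilon$, whereas under $P$ this coordinate is Cauchy with scale $\epsilon^2$.

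### 3.2 Non-convergence of the Sample Median

Let $B(z,\epsilon)$ denote an open ball. Probabilities of statements about $\hat S_n$ are understood as inner probabilities.

**Theorem 2.** *Suppose that (M) holds with distinct eigenvalues.*

*(a) For every $z\in S$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\Pr\{\hat S_n\subset B(z,\epsilon)\}>0.$$

*(b) Almost surely, every sequence $\theta_n\in\hat S_n$ has $S$ as its set of limit points.*

By (a), no sample median converges in probability to a point. Part (a) concerns the whole set $\hat S_n$, so averaging the tied sample medians does not help either. By (b),
$$\limsup_{n\to\infty}d(\theta_n,\theta)=\max_{z\in S}d(z,\theta)>0\quad\text{a.s.}$$
In the numerical example above, the upper limit of the rotation error is about $17.4^\circ$.

**Corollary 1.** *Suppose that (M) holds on* SO(3). *If $a_1=a_2$ or $a_2=a_3$, then almost surely every sequence of sample medians converges to $\theta$. Otherwise, almost surely no such sequence converges.*

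Within (M), the median on SO(3) is thus consistent exactly when the dispersion about the mode has an axis of rotational symmetry.

### 3.3 Stability

**Theorem 3.** *Let $f$ satisfy (M) with distinct eigenvalues. The following hold for every probability density in some $C^2$ neighborhood of $f$.*

*(a) The deepest set lies in a projective subspace of dimension $m-2$ and contains a nonempty relatively open subset $U$ of that subspace.*

*(b) The conclusion of Theorem 2(a) holds for all $z\in U$. Almost surely, every point of $U$ is a limit point of every sequence of sample medians.*

Uniqueness of the deepest point is therefore not a generic property of smooth positive densities on SO(3).

Our results do not cover SO($k$) for $k\ge4$. The distributions simulated by Dai and Lopez-Pintado (2021) are generated through the exponential map, and we have not verified our hypotheses for them. The results suggest an explanation for their table but do not prove it.

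## Appendix A: Proofs for the Population Depth

Write $F(u,v)=P(H(u,v))$. Locally, $F(u,v)=\int_{H_0}f\circ R$ for an orthogonal matrix $R$ depending smoothly on $(u,v)$. So for any $C^2$ density $f$, the function $F$ is $C^2$ on the compact manifold of orthonormal pairs, and minimizing halfspaces exist. The depth is continuous, since $|D(x)-D(Rx)|\le\|f-f\circ R\|_1$ for every rotation $R$.

### A.1 Minimizing Halfspaces

In this subsection (M) is assumed. The first lemma uses two-point symmetrization, as in Baernstein and Taylor (1976). Put $A_u=Au-(u^\top Au)u$, and let $\sigma_u$ be the reflection in $u^\perp$.

**Lemma 1.** *If $A_u=0$, then $F(u,\cdot)\equiv1/2$. Otherwise, with $v_u=-A_u/|A_u|$,*
$$F(u,v)=F(u,v_u)+\frac12\int_{\{\langle y,v_u\rangle\langle y,v\rangle<0\}}|f-f\circ\sigma_u|,\tag{1}$$
*and $v_u$ is the only local minimizer of $F(u,\cdot)$.*

*Proof.* We have
$$y^\top Ay-(\sigma_uy)^\top A(\sigma_uy)=4\langle y,u\rangle\langle y,A_u\rangle,\tag{2}$$
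and $f-f\circ\sigma_u$ has the same sign. The reflection changes the sign of $\langle y,u\rangle\langle y,v\rangle$. Hence
$$F(u,v)-\frac12=\frac14\int(f-f\circ\sigma_u)\operatorname{sgn}(\langle y,u\rangle\langle y,v\rangle)=\frac14\int|f-f\circ\sigma_u|\operatorname{sgn}(\langle y,A_u\rangle\langle y,v\rangle).$$
This gives the first claim and (1). The integrand in (1) is positive almost everywhere, and the region shrinks strictly as $v$ moves toward $v_u$ along a great circle. ∎

For $k\ne l$ write $W_{kl}=\{|y_k|\ge|y_l|\}=\{\sum_i b_iy_i^2\ge0\}$, where $b_k=1$, $b_l=-1$ and the other $b_i$ vanish. Thus $H_0=W_{m1}$.

**Lemma 2.** *Suppose that $b_i\ne b_j$. Let $\psi(t)$ be the mass of $W_{kl}$ after rotation through $t$ in the $(e_i,e_j)$-plane. Then $\psi'(t)$ has the sign of $-(a_i-a_j)(b_i-b_j)\sin2t$, and $\psi''(0)$ has the sign of $-(a_i-a_j)(b_i-b_j)$.*

*Proof.* Assume $b_i>b_j$. Consider a circle $(y_i,y_j)=r(\cos\omega,\sin\omega)$ with the other coordinates fixed. On it, $f=g(\cos2\omega)$, where $g'$ has the sign of $a_i-a_j$.

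The trace of $W_{kl}$ on the circle is empty or has the form $\{|\omega|\le\omega_0\bmod\pi\}$. We have $0<\omega_0<\pi/2$ for a set of circles of positive measure, and only these circles contribute to $\psi'$. Each contributes a positive multiple of
$$g(\cos(2t+2\omega_0))-g(\cos(2t-2\omega_0)).$$
The two arguments of $g$ differ by $-2\sin2t\sin2\omega_0$. The derivative of the display at $t=0$ is $-4g'(\cos2\omega_0)\sin2\omega_0$. ∎

**Lemma 3.** *Suppose that the eigenvalues are distinct. Then $\alpha<1/2$, and:*

*(a) every local minimizer of $F$ with value below $1/2$ represents $W_{m0}$;*

*(b) $H_0$ is the only minimizing halfspace at $\theta$.*

*Proof.* A quarter turn in the $(e_1,e_m)$-plane takes $H_0$ to $W_{1m}$, of mass $1-\alpha$. By Lemma 2 it strictly increases the mass, so $\alpha<1/2$.

(a) Lemma 1, applied in each argument, gives $Au,Av\in\operatorname{span}(u,v)$. This plane is therefore $\operatorname{span}(e_k,e_l)$ for some $l<k$, and $H(u,v)$ is a rotation of $W_{kl}$ in that plane. By Lemma 2, local minimality forces $H(u,v)=W_{kl}$. If $k<m$, a small rotation in the $(e_k,e_m)$-plane lowers the mass. If $l>0$, so does one in the $(e_0,e_l)$-plane.

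(b) Let $H(u,v)$ be minimizing at $\theta$. Its mass is at most $\alpha$. Since $\theta\notin W_{m0}$, part (a) excludes $\langle e_0,u\rangle\langle e_0,v\rangle>0$. So we may assume $u\perp e_0$.

Every $H(u,v')$ then contains $\theta$, and Lemma 1 gives $v=v_u$. This vector is orthogonal to $e_0$, because $e_0$ is an eigenvector of $A$. Interchanging $u$ and $v$, we find that $\operatorname{span}(u,v)$ is an invariant plane inside $e_0^\perp$. Rotations fixing $e_0$ preserve the constraint $\theta\in H$. The argument of (a), applied within $e_0^\perp$, now gives $H(u,v)=W_{m1}$. ∎

### A.2 The Saddle at $H_0$

Let $u_0=(e_m+e_1)/\sqrt2$ and $v_0=(e_m-e_1)/\sqrt2$, so that $H_0=H(u_0,v_0)$. Put $J=\{0,2,\dots,m-1\}$ and $E=\operatorname{span}(e_j:j\in J)$. The *edge* $\mathcal E\subset H_0$ is the set of lines in $E$.

For $\xi=(p,q,\tau)\in E\times E\times\mathbb R$, define the orthogonal vectors
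$$u(\xi)=u_0+p+\tau v_0,\qquad v(\xi)=v_0+q-(\tau+\langle p,q\rangle)u_0.$$
After normalization they give a smooth chart around $(u_0,v_0)$. For $|\xi|\le1$, both $|u(\xi)-u_0|$ and $|v(\xi)-v_0|$ are at most $2|\xi|$.

Write $H_\xi$ for the corresponding halfspace, $F(\xi)$ for its mass, and $Q$ for the quadratic term in the Taylor expansion of $F$ at $0$. A point $z\in\mathcal E$ lies in $H_\xi$ exactly when $\xi$ lies in the cone
$$C_z=\{(p,q,\tau):\langle p,z\rangle\langle q,z\rangle\ge0\}.$$

For any positive $C^2$ density, call $z\in\mathcal E$ *regular* if $H_0$ is the only minimizing halfspace at $z$ and $Q>0$ on $C_z\setminus\{0\}$. If a regular point exists, then $\nabla F(0)=0$, because $C_z=-C_z$ spans the parameter space.

**Lemma 4.** *For any positive $C^2$ density, the regular points form an open subset of $\mathcal E$.*

*Proof.* Let $z$ be regular and let $z_k\to z$ in $\mathcal E$. By compactness, there is $c>0$ such that $Q(\xi)\ge c|\xi|^2$ on $C_{z_k}$ for all large $k$.

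Minimizing halfspaces at $z_k$ have mass at most $\alpha$, and their limits contain $z$. So they eventually have the form $H_{\xi_k}$ with $\xi_k\in C_{z_k}$ and $\xi_k\to0$. Since $F(\xi_k)\ge\alpha+(c-o(1))|\xi_k|^2$, we get $\xi_k=0$ for large $k$. ∎

**Lemma 5.** *Under (M) with distinct eigenvalues, $\theta$ is regular. The form $Q$ is nondegenerate, takes negative values, and is positive definite on each of $\{p=0\}$ and $\{q=0\}$.*

*Proof.* Rotations in the planes $(e_m,e_j)$, $(e_1,e_j)$ and $(e_1,e_m)$, $j\in J$, have tangent vectors proportional to $(e_j,e_j,0)$, $(e_j,-e_j,0)$ and $(0,0,1)$, respectively.

A change of signs $y_i\mapsto\varepsilon_iy_i$ preserves $f$ and $H_0$. It multiplies the tangent vector of the $(e_i,e_j)$-rotation by $\varepsilon_i\varepsilon_j$. Different planes give different characters, so $Q$ is diagonal in this basis:
$$Q(p,q,\tau)=\sum_{j\in J}\{\beta_j(p_j+q_j)^2+\beta_j'(p_j-q_j)^2\}+\beta\tau^2.$$
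By Lemma 2, $\beta_0'<0$ and all other coefficients are positive.

We next show that $\beta_0+\beta_0'>0$. Since $A_{u_0}=-\frac12(a_1-a_m)v_0$, we have $v_{u_0}=v_0$. By (2), for some $c>0$,
$$|f-f\circ\sigma_{u_0}|\ge c\,|\langle y,u_0\rangle\langle y,v_0\rangle|.$$
Apply (1) with $v=v_0\cos t+e_0\sin t$, and integrate in polar coordinates in the $(v_0,e_0)$-plane. This gives $F(u_0,v)-\alpha\ge c'(1-\cos t)$ with $c'>0$. Hence $\beta_0+\beta_0'=Q(0,e_0,0)>0$.

The claims about $Q$ follow. On $C_\theta=\{p_0q_0\ge0\}$, the $j=0$ term of $Q$ is at least $(\beta_0+\beta_0')(p_0^2+q_0^2)$. With Lemma 3(b), this shows that $\theta$ is regular. ∎

### A.3 Proof of Theorem 1

Consider the halfspaces $G_t=\{|y_m|\ge|y_1\cos t+y_0\sin t|\}$. By Lemma 2, $P(G_t)<\alpha$ for $0<t<\pi$. A point $x$ belongs to one of these in each of the following cases:

- if $x_1\ne0$, choose $t$ with $x_1\cos t+x_0\sin t=0$;
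- if $x_1=0\ne x_m$, choose $t$ small;
- if $x_0=x_1=0$, choose any $t$.

Consequently,
$$D(x)<\alpha\quad\text{unless }x\in\mathcal E\text{ and }x_0\ne0.\tag{3}$$
This step uses only $a_0>a_1$.

On $\mathcal E$ we have $D\le\alpha$, with equality near $\theta$ by Lemmas 4 and 5. So $S$ has the stated form for a compact neighborhood $K$ of the origin. The symmetry of $f$ gives $K=-K$.

For convexity, let $x,x'\in e_0+K$ and $\mathcal N=\{(u,v):F(u,v)<\alpha\}$. Halfspaces from $\mathcal N$ miss $S$. Hence $\langle x,u\rangle\langle x,v\rangle<0$ and $\langle x',u\rangle\langle x',v\rangle<0$ throughout $\mathcal N$.

Each component of $\mathcal N$ contains a local minimizer of $F$. By Lemma 3(a), there both $u$ and $v$ have the form $(\pm e_m\pm e_0)/\sqrt2$, so $\langle x,u\rangle=\langle x',u\rangle$ and $\langle x,v\rangle=\langle x',v\rangle$. By continuity, the signs within each of these two pairs agree throughout $\mathcal N$. Thus no halfspace from $\mathcal N$ contains a convex combination of $x$ and $x'$. Every such combination is therefore deepest. ∎

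**Lemma 6.** *Under the assumptions of Theorem 1, every point $z$ in the interior of $S$ relative to $\mathcal E$ is regular.*

*Proof.* We use the following observation. If $p\in E\setminus\{0\}$ is orthogonal to $z$, then every vector of $E$ close to $p$ is orthogonal to a point of $\mathcal E$ close to $z$, and hence to a point of $S$.

Let $H(u,v)$ be minimizing at $z$. Its mass is $\alpha$, while $W_{m0}=G_{\pi/2}$ has smaller mass. By Lemma 3(a), there are halfspaces arbitrarily close to $H(u,v)$ with mass below $\alpha$, and these miss $S$. So we may assume $u\perp z$, and the observation shows that the $E$-component of $u$ vanishes. Lemma 1 then gives $v=v_u\in\operatorname{span}(e_1,e_m)$. By Lemma 2, $H(u,v)=H_0$.

Next, $Q\ge0$ on $C_w$ for every $w\in S$. Suppose that $Q(\xi)=0$ for some nonzero $\xi=(p,q,\tau)\in C_z$. By Lemma 5, $p\ne0$ and $q\ne0$. Either $\xi$ is interior to $C_z$, or the observation applies to $p$ or $q$. In both cases $\xi$ is interior to $\bigcup_{w\in S}C_w$. So $\xi$ is a local minimizer of $Q$, which contradicts nondegeneracy. ∎

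### A.4 Proof of Proposition 1

The value of $\alpha$ follows from the Cauchy distribution of $Z_m/Z_1$.

For a unit vector $u$, put $\kappa(u)=(u^\top\Sigma u)(u^\top\Sigma^{-1}u)$. The squared multiple correlation of $\langle Z,u\rangle$ with the projection of $Z$ on $u^\perp$ is $1-1/\kappa(u)$. By Sheppard's formula, centered jointly normal variables with correlation $\rho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$. Therefore
$$\min_vF(u,v)=\frac12-\frac1\pi\arcsin\sqrt{1-1/\kappa(u)}.$$

Let $x\in\mathcal E$ with $x_0\ne0$. Since $x\notin W_{m0}$, Lemma 3(a) shows that $x$ lies on the boundary of each of its minimizing halfspaces. So $D(x)=\min_{u\perp x}\min_vF(u,v)$. It follows that $x\in S$ if and only if
$$\kappa(u)\le\kappa(u_0)=\frac{(\lambda_1+\lambda_m)^2}{4\lambda_1\lambda_m}\quad\text{for all unit }u\perp x.\tag{4}$$

As in the usual proof of Kantorovich's inequality, let $N=\Sigma+\lambda_1\lambda_m\Sigma^{-1}-(\lambda_1+\lambda_m)I$. Its eigenvalues are $N_j=(\lambda_j-\lambda_1)(\lambda_j-\lambda_m)/\lambda_j$, and it vanishes on $E^\perp$. The arithmetic–geometric mean inequality gives
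$$2\sqrt{\lambda_1\lambda_m\kappa(u)}\le\lambda_1+\lambda_m+u^\top Nu,$$
with equality when $u^\top(\Sigma-\lambda_1\lambda_m\Sigma^{-1})u=0$. So (4) holds if $N$ is negative semidefinite on $E\cap x^\perp$.

Conversely, suppose that a unit vector $p\in E\cap x^\perp$ has $p^\top Np>0$. Take $u=\epsilon p+\sqrt{1-\epsilon^2}(e_1\cos t+e_m\sin t)$ with $\epsilon>0$ small. The quantity $u^\top(\Sigma-\lambda_1\lambda_m\Sigma^{-1})u$ changes sign for $t\in[0,\pi/2]$. At its zero, (4) fails.

Finally, $N$ has signature $(1,m-2)$ on $E$, and $E\cap x^\perp$ is the $N$-orthogonal complement of $(N|_E)^{-1}x$. So $N$ is negative semidefinite there if and only if $\sum_{j\in J}x_j^2/N_j\ge0$. This is the stated ellipsoid. ∎

## Appendix B: Proofs for the Sample Median

We perturb $P$ in a layer of width of order $n^{-1/3}$ around the boundary of $H_0$, so that a chosen point of $S$ is favored. The perturbation dominates the sampling noise, while the likelihood ratio has bounded second moment. The cube-root scale and the peeling bound below follow Kim and Pollard (1990), and the change of measure is Le Cam's standard device.

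### B.1 Auxiliary Results

Halfspaces are nonnegativity sets of quadratic forms, so they form a VC class. By van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1), a sample from any distribution $\tilde P$ satisfies, for every Borel set $U$,
$$\mathbb E\sup_H|(P_n-\tilde P)(H\cap U)|\le C_m\{\tilde P(U)/n\}^{1/2}.\tag{5}$$

When $m=3$, call the observations, and the halfspaces anchored at two of them, *available*. When $m>3$, call all points and halfspaces available. Put $\rho_n=n^{-3/8}=o(n^{-1/3})$.

**Lemma 7.** *Fix $z\in\mathcal E$. Suppose that the sampling density, which may depend on $n$, is bounded below by a fixed positive constant. There is an absolute constant $C$ such that the following hold outside events of summable probability.*

*(E1) Whenever $x\in H(u,v)$, some available $H(u',v')$ contains $x$ and has $|u-u'|+|v-v'|\le C\rho_n$.*

*(E2) Some available point $z_n$ has $d(z_n,z)\le n^{-1/8}$ and $d(z_n,\mathcal E)\le\rho_n$.*

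*Proof.* Only $m=3$ needs an argument. The region in (E2) has volume of order $n^{-1/8}\rho_n^2=n^{-7/8}$. It contains no observation with probability at most $\exp(-cn^{1/8})$.

For (E1), fix $(u,v)$. Choose values of $t\in[\pi/6,\pi/3]$ spaced $3\rho_n$ apart. The balls of radius $\rho_n$ around the points $u\cos t\pm v\sin t$ are disjoint. If both balls for one value of $t$ contain observations, these observations anchor a halfspace whose pair is within $O(\rho_n)$ of $(u,v)$.

With a Poisson$(n/2)$ number of observations, these events are independent. Each has probability at least $c(n\rho_n^3)^2=cn^{-1/4}$, and their number is of order $n^{3/8}$. So all fail with probability at most $\exp(-c'n^{1/8})$. The Poisson count exceeds $n$ with exponentially small probability. A union bound over a $\rho_n$-net of $O(\rho_n^{-5})$ pairs shows that, outside events of summable probability, the available pairs are $C_1\rho_n$-dense.

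Now let $x\in H(u,v)$, with its sign chosen so that $\langle x,u\rangle,\langle x,v\rangle\ge0$. Put $s=3C_1\rho_n$, and let $x'$ be the normalization of $x+s(u+v)$. Choose a rotation $R=I+O(s)$ with $Rx'=x$. Then $\langle x,Ru\rangle,\langle x,Rv\rangle\ge s/2$ for large $n$. Any available pair within $C_1\rho_n$ of $(Ru,Rv)$ therefore gives a halfspace containing $x$. ∎

For any positive $C^2$ density, (E1) and the Glivenko–Cantelli theorem show that $\tilde D_n(x;\mathcal A)\to D(x)$ almost surely, uniformly in $x$ and in the permitted sets $\mathcal A$. Also $D$ is continuous and the observations are almost surely dense. Hence
$$\text{almost surely, every limit point of sample medians lies in }S.\tag{6}$$

**Lemma 8.** *Let $f$ be a positive $C^2$ density with $\nabla F(0)=0$. Let $\Phi(p,q,\tau)=\Phi_1(p,\tau)+\Phi_2(q,\tau)$ with $\Phi_1,\Phi_2$ bounded and continuous, and let $\eta>0$. There are $r\in(0,1]$ and $C$ such that, for all small $\delta>0$, some distribution $P^\delta$ has a density $f^\delta$ satisfying*
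$$f/2\le f^\delta\le2f,\qquad\int(f^\delta-f)^2/f\le C\delta^3,$$
*and*
$$|P^\delta(H_{\delta\zeta})-\alpha-\delta^2(Q+\Phi)(\zeta)|\le\eta\delta^2(1+|\zeta|^2)\quad\text{whenever }|\delta\zeta|\le r.$$

*Proof.* Consider the vector space of functions
$$\Gamma_g(p,\tau)=\int_Eg(w,\tau+\langle p,w\rangle)\,dw,\qquad g\in C_c^\infty(E\times\mathbb R).$$
We claim that its closure in the norm $\sup|\Gamma|/(1+|p|^2+\tau^2)$ contains every bounded continuous function.

Bounded, locally uniform convergence implies convergence in this norm. By truncation, periodization and trigonometric approximation, it suffices to treat $\cos(\langle k,p\rangle+\omega\tau+c)$. By continuity we may assume $\omega\ne0$. Take $g(w,s)=\chi_1(w)\chi_2(s)\cos(\omega s+c)$, where the smooth probability density $\chi_1$ concentrates at $k/\omega$ and the cutoff $\chi_2$ increases to $1$. Then $\Gamma_g$ converges boundedly and locally uniformly to the cosine. This proves the claim.

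Choose $g_1,g_2$ so that $\Gamma_{g_1}(p,\tau)$ and $\Gamma_{g_2}(q,-\tau)$ are within $\eta/4$ of $\Phi_1$ and $\Phi_2$ in this norm. Define the signed measures
$$d\nu_i=\delta\,(\partial_sg_i)(w,s/\delta)\,dw\,ds,$$
in the affine chart $[v_0+w-su_0]$ for $i=1$ and in the chart $[u_0+w-sv_0]$ for $i=2$. Each has total mass zero, and has density $O(\delta)$ on a set of volume $O(\delta)$. So $P^\delta=P+\nu_1+\nu_2$ satisfies the first two claims.

Let $\xi=(p,q,\tau)$ be small. On the support of $\nu_1$ we have $\langle v_0+w-su_0,v(\xi)\rangle>0$, so there $H_\xi=\{s\le\tau+\langle p,w\rangle\}$. The same reasoning applies to $\nu_2$. Integrating in $s$ gives
$$\nu_1(H_\xi)=\delta^2\Gamma_{g_1}\Big(\frac p\delta,\frac\tau\delta\Big),\qquad\nu_2(H_\xi)=\delta^2\Gamma_{g_2}\Big(\frac q\delta,-\frac{\tau+\langle p,q\rangle}\delta\Big).$$
As $\Gamma_{g_2}$ is Lipschitz, dropping $\langle p,q\rangle$ costs $O(\delta|\xi|^2)$. Finally, take $r$ small enough that $|F(\xi)-\alpha-Q(\xi)|\le\eta|\xi|^2/4$ for $|\xi|\le r$. ∎

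### B.2 Selecting a Prescribed Deepest Point

**Proposition 2.** *Let $f$ be a positive $C^2$ density. Suppose that $S\subset\mathcal E$, that $Q$ takes a negative value, and that $z$ is regular. Then for each $\epsilon>0$ we have $\liminf_n\Pr\{\hat S_n\subset B(z,\epsilon)\}>0$, and almost surely $\hat S_n\subset B(z,\epsilon)$ for infinitely many $n$.*

*Proof.* The hypotheses give $\max D=\alpha$, and $Q(\zeta)\ge c_+|\zeta|^2$ on $C_z$ for some $c_+>0$.

*Step 1: a path of halfspaces that avoids $z$.* The cone $\{Q<0\}$ is open, so it contains some $\xi^*=(p^*,q^*,1)$. Write $Q(\xi^*)=-c_-$. For small $t\ne0$, the halfspace $H_{t\xi^*}$ has mass below $\alpha$ and so misses $S$. Therefore
$$\langle p^*,w\rangle\langle q^*,w\rangle<0\quad\text{for all }w\in S.\tag{7}$$
Choose the sign of $z$ so that $(p^*,q^*)$ belongs to the open convex cone
$$O=\{(p,q):\langle p,z\rangle>0>\langle q,z\rangle\}.$$

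If $w\in\mathcal E$ and $d(w,z)\ge\epsilon$, then $w$ and $z$ are linearly independent. So some $(p,q)\in O$ has $\langle p,w\rangle\langle q,w\rangle>0$. By compactness, there are a finite set $O'\subset O$ and $\mu>0$ with the following property. For each such unit vector $w$, there is $(p,q)\in O'$ for which $\langle p,w\rangle$ and $\langle q,w\rangle$ have the same sign and modulus at least $2\mu$.

Choose a Lipschitz path $\gamma(t)=(p(t),q(t),t)$, $t\in\mathbb R$, such that

- $\gamma(t)=t\xi^*$ for $t\notin(1,2)$;
- on $[1,2]$, the pair $(p(t),q(t))$ stays in $O$ and visits every point of $O'$.

There is a constant $\ell$ with $|\gamma(t)|\le\ell|t|$ for all $t$.

*Step 2: the perturbation.* The function $\varphi(t)=-c_-t^2-Q(\gamma(t))$ vanishes outside $(1,2)$. Put
$$\Phi(p,q,\tau)=\varphi(\tau)+\Lambda\min\{1,|p-p(\tau)|\}+\Lambda\min\{1,|q-q(\tau)|\}.$$
This function is bounded and Lipschitz, and it has the form required by Lemma 8.

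The set $\{(p(t),q(t)):1\le t\le2\}$ is compact in $O$, while points of $C_z$ have $(p,q)\notin O$. So we can fix $\Lambda$ large enough that $\Phi\ge0$ on $C_z$. Then $\Psi=Q+\Phi$ satisfies
$$\Psi(\zeta)\ge c_+|\zeta|^2\ \text{ on }C_z,\qquad\Psi(\gamma(t))=-c_-t^2\ \text{ for all }t.\tag{8}$$

Set $t_0=\min\{1,\mu/(2\ell)\}$, and fix $\eta>0$ with
$$\eta<c_+,\qquad\eta\ell^2\le c_-/2,\qquad\eta\le c_-t_0^2/8.$$
Obtain $r$ and $P^\delta$ from Lemma 8 with tolerance $\eta/3$. Take $\delta=Ln^{-1/3}$, where $L$ is chosen in the next step.

*Step 3: an event of non-vanishing probability.* Let $\Omega_n$ be the event that (E1), (E2) and the following hold:

(E3) $\sup_H|P_n(H)-P(H)|\le n^{-1/4}$;

(E4) $|P_n(H_{\delta\zeta})-P_n(H_0)-\delta^2\Psi(\zeta)|\le\eta\delta^2(1+|\zeta|^2)$ whenever $|\delta\zeta|\le r$.

This event is symmetric in $X_1,\dots,X_n$. Its complement is a projection of a Borel set, so it is universally measurable.

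First sample from $P^\delta$, and put $Z_n(\xi)=(P_n-P^\delta)(H_\xi)-(P_n-P^\delta)(H_0)$. For $|\xi|\le\min(t,1)$, the sets $H_\xi$ and $H_0$ agree outside
$$\{y:\min(|\langle y,u_0\rangle|,|\langle y,v_0\rangle|)\le2t\},$$
which has $P^\delta$-mass $O(t)$. Applying (5) with $t=2^j\delta$ gives
$$\mathbb E\sup_{|\xi|\le r}\frac{|Z_n(\xi)|}{\delta^2+|\xi|^2}\le C\sum_{j\ge0}\frac{(2^j\delta/n)^{1/2}}{4^j\delta^2}\le C'L^{-3/2},$$
where $C'$ does not depend on $L$. Fix $L$ so that the supremum is at most $\eta/3$ with probability at least $3/4$. On that event, Lemma 8 at $\zeta$ and at $0$ gives (E4), since $\Psi(0)=0$.

The total variation distance between $P^\delta$ and $P$ is $O(n^{-1/2})$. By Lemma 7 and (5), conditions (E1)–(E3) hold with probability tending to one. So $(P^\delta)^{\otimes n}(\Omega_n)\ge1/2$ for large $n$. The Cauchy–Schwarz inequality now yields
$$\tfrac14\le P^{\otimes n}(\Omega_n)(1+C\delta^3)^n\le P^{\otimes n}(\Omega_n)\,e^{CL^3}.$$
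Thus $\liminf_nP^{\otimes n}(\Omega_n)>0$. The event that $\Omega_n$ occurs infinitely often has positive probability and is invariant under finite permutations. By the Hewitt–Savage zero–one law, it has probability one.

It remains to show that $\Omega_n$ implies $\hat S_n\subset B(z,\epsilon)$ for all large $n$. This is a deterministic statement. In the next two steps we take an arbitrary sequence of samples from the events $\Omega_n$ and pass to subsequences as needed.

*Step 4: the depth near $z$.* For $z_n$ as in (E2), we claim that
$$\liminf_n\delta^{-2}\{D_n(z_n)-P_n(H_0)\}\ge-\eta.\tag{9}$$
Take halfspaces attaining $D_n(z_n)$, and assume that they converge. The limit contains $z$. If it is not $H_0$, its mass exceeds $\alpha$, and (E3) gives (9).

Otherwise the halfspaces are $H_{\delta\zeta_n}$, with $\zeta_n=(p_n,q_n,\tau_n)$ and $\delta\zeta_n\to0$. Since $d(z_n,\mathcal E)=o(\delta)$, the condition $z_n\in H_{\delta\zeta_n}$ reads
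$$(\langle p_n,z_n\rangle+o(1))(\langle q_n,z_n\rangle+o(1))\ge0.$$
By (E4), the expression in (9) is at least $\Psi(\zeta_n)-\eta(1+|\zeta_n|^2)$.

If $\zeta_n$ converges, its limit lies in $C_z$, and (8) gives (9). If $|\zeta_n|\to\infty$, every limit of $\zeta_n/|\zeta_n|$ lies in $C_z$. Since $\Phi$ is bounded and $\eta<c_+$, the lower bound then tends to infinity.

*Step 5: the depth away from $z$.* Let $d(x_n,z)\ge\epsilon$. We find available halfspaces $H^{(n)}\ni x_n$ with
$$\limsup_n\delta^{-2}\{P_n(H^{(n)})-P_n(H_0)\}\le-3\eta.\tag{10}$$
Assume that $x_n\to x$ as unit vectors. If $x\notin S$, apply (E1) to a $P$-minimizing halfspace at $x_n$. By (E3), the resulting masses tend to $D(x)<\alpha$, and (10) follows.

Suppose now that $x\in S$. We first find $t_n$ such that
$$|t_n|\ge t_0,\qquad|\delta\gamma(t_n)|\le r/2,\qquad x_n\in H_{\delta\gamma(t_n)}.$$

*Case 1: $|\langle x_n,u_0\rangle|\le\mu\delta$ and $|\langle x_n,v_0\rangle|\le\mu\delta$.* Take the pair $(p,q)\in O'$ associated with $x$, and let $t_n\in[1,2]$ be a time at which the path visits it. The quantities $\delta^{-1}\langle x_n,u(\delta\gamma(t_n))\rangle$ and $\delta^{-1}\langle x_n,v(\delta\gamma(t_n))\rangle$ are within $\mu+o(1)$ of $\langle p,x\rangle$ and $\langle q,x\rangle$, respectively. So they have the same sign for large $n$.

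*Case 2: $|\langle x_n,u_0\rangle|>\mu\delta$.* Put $s=r/(2\ell)$. At $t=\pm s/\delta$, the function $t\mapsto\langle x_n,u(\delta\gamma(t))\rangle$ has values tending to $\pm s\langle p^*,x\rangle$. These limits are nonzero by (7), so the function has a zero $t_n$ with $|t_n|\le s/\delta$. Then $x_n\in H_{\delta\gamma(t_n)}$, and
$$\mu\delta<|u(\delta\gamma(t_n))-u_0|\le2\ell\delta|t_n|.$$
The case $|\langle x_n,v_0\rangle|>\mu\delta$ is the same, with $v$ and $q^*$ in place of $u$ and $p^*$.

Since $\rho_n=o(\delta)$, (E1) provides an available halfspace $H^{(n)}=H_{\delta\zeta_n}$ containing $x_n$, with $\zeta_n=\gamma(t_n)+o(1)$. By (E4), (8) and the Lipschitz property of $\Phi$, the expression in (10) is at most
$$(-c_-+\eta\ell^2+o(1))\,t_n^2+\eta.$$
Its upper limit is at most $-c_-t_0^2/2+\eta\le-3\eta$. This proves (10).

The sequences in Steps 4 and 5 were arbitrary. So for all large $n$, on $\Omega_n$, every permitted $\mathcal A$ satisfies
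$$\tilde D_n(z_n;\mathcal A)\ge D_n(z_n)>P_n(H_0)-2\eta\delta^2>\tilde D_n(x;\mathcal A)\quad\text{for all }x\notin B(z,\epsilon).$$
Every permitted candidate set contains $z_n$. Hence $\hat S_n\subset B(z,\epsilon)$. ∎

### B.3 Proofs of the Remaining Results

*Proof of Theorem 2.* By Theorem 1 and Lemmas 5 and 6, Proposition 2 applies at every relative interior point of $S$. These points are dense in $S$ by convexity, which gives (a).

Now apply Proposition 2 to a countable dense set of such points and to $\epsilon=1/j$, $j\ge1$. Almost surely, each of these points is a limit point of every sequence $\theta_n\in\hat S_n$. The set of limit points is closed, and by (6) it is contained in $S$. This gives (b). ∎

*Proof of Corollary 1.* Distinct eigenvalues are covered by Theorem 2. Suppose that $a_1=a_2$ or $a_2=a_3$. Approximate $f$ in $L^1$ by densities satisfying (M) with the same eigenbasis and distinct eigenvalues. Passing to the limit in Lemma 3(b) gives $D(\theta)=\alpha$.

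By (3), every deepest point has $x_1=x_3=0$. Interchanging the two coordinates with equal eigenvalues preserves $P$, so every deepest point also has $x_2=0$. Thus $S=\{\theta\}$, and (6) gives convergence. ∎

*Proof of Theorem 3.* It suffices to prove the conclusions for all large $k$ along any sequence of densities $f_k\to f$ in $C^2$. The corresponding functions $F_k$ converge to $F$ in $C^2$, and the depths converge uniformly.

Since $Q$ is nondegenerate, $F_k$ has a critical point tending to $(u_0,v_0)$. After composing $f_k$ with rotations tending to the identity, we may assume that this critical point is $(u_0,v_0)$. Write $\alpha_k=F_k(0)$, and take $\xi^*$ as in (7) for the density $f$.

For large $k$, the quadratic term of $F_k$ is positive on $C_\theta\setminus\{0\}$ and negative at $\xi^*$. By $C^2$ convergence, there is also a fixed $r>0$ such that, for large $k$ and $0<|\xi|\le r$,
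$$F_k(\xi)>\alpha_k\ \text{ if }\xi\in C_\theta,\qquad F_k(\xi)<\alpha_k\ \text{ if }\xi\in\mathbb R\xi^*.$$
Minimizing halfspaces at $\theta$ for $f_k$ converge to $H_0$ by Lemma 3(b). By the first inequality they equal $H_0$ for large $k$. So $\theta$ is regular for $f_k$ and has depth $\alpha_k$.

Suppose that, along a subsequence, $f_k$ has a deepest point $x_k\notin\mathcal E$. By uniform convergence of the depths, we may assume $x_k\to x\in S$. Say $\langle x_k,u_0\rangle\ne0$, the case of $v_0$ being the same. By (7) and the intermediate value theorem, $\langle x_k,u(t\xi^*)\rangle=0$ for some $t$ with $0<|t\xi^*|\le r$. Then $x_k$ has depth below $\alpha_k$, a contradiction.

Thus the deepest set of $f_k$ lies in $\mathcal E$ for large $k$. Let $U$ be the set of regular points of $f_k$. It is nonempty, it is open in $\mathcal E$ by Lemma 4, and it consists of deepest points. This proves (a). Part (b) follows from Proposition 2, as in the proof of Theorem 2. ∎
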